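# A Sharp Degree Threshold for the Dimension of the Pickup and Delivery Travelling Salesman Polytope on Large Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dumitrescu determined the dimension of the pickup and delivery travelling salesman polytope when the graph $H$ on the $2n$ customer vertices is complete. Her formula can be written as $|E(H)|-2$. We determine how far completeness can be weakened to a minimum degree condition, when all depot edges are kept and $n$ is large. The formula holds whenever $H$ has minimum degree at least $\lfloor 4n/3\rfloor$. We construct graphs of minimum degree $\lfloor 4n/3\rfloor-1$ on which it is wrong by at least $n/3$. More generally, for fixed $\varepsilon>0$, large $n$ and minimum degree $\delta\ge(1+\varepsilon)n$, we prove that a feasible tour exists, describe the affine hull, and find the exact worst-case loss of dimension for each $\delta$.

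**Keywords.** Travelling salesman problem, pickup and delivery, dimension, minimum degree, Hamiltonian paths.

## 1 Introduction

In the pickup and delivery travelling salesman problem (PDTSP), one vehicle serves $n$ requests, each made up of a pickup vertex and a delivery vertex. The vehicle leaves a depot, visits each of these $2n$ vertices once, and returns. Every pickup must come before its own delivery. We write $H$ for the graph of permitted connections between the $2n$ vertices.

The polyhedral study of the PDTSP was begun by Ruland and Rodin [13]. Dumitrescu [6] proved that the polytope has dimension $2n^2-n-2=|E(H)|-2$ and gave three classes of facets. Dumitrescu, Ropke, Cordeau and Laporte [7] developed this analysis into a branch-and-cut algorithm. These polyhedral results assume that $H$ is complete (Assumption 2.2 of [6]). The assumption fails as soon as a connection is forbidden or a variable is fixed to zero, so it is natural to ask how much of it is needed.

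Without precedence constraints, such questions lead to Dirac's bound of half the number of vertices [5]. Slightly above this minimum degree, the Hamiltonian cycles of a large graph of odd order generate its cycle space, as shown by Heinig [8] and sharpened by Christoph, Nenadov and Petrova [4]. Kierstead, Sárközy and Selkow [10] found the minimum degree that allows a small proportion of the vertices to be visited in a prescribed order. In the PDTSP every vertex is constrained, so their theorem does not apply. Hamiltonian paths under partial orders have also been studied algorithmically [2]. We know of no earlier degree threshold for the PDTSP or its polytope.

In this paper we show that the PDTSP has two different thresholds. Fix $\varepsilon>0$, let $n$ be large, and let $H$ have minimum degree $\delta\ge(1+\varepsilon)n$. We prove that the polytope is nonempty and has dimension $|E(H)|-2-\nu(H)$, where $\nu(H)$ counts the depot edges used by no feasible tour. The largest possible value of $\nu(H)$ is exactly

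$$
\begin{cases}3n-2\delta-2,&\text{if }\delta<\lfloor 4n/3\rfloor,\\ 0,&\text{if }\delta\ge\lfloor 4n/3\rfloor.\end{cases}
$$

At minimum degree $n-1$ the polytope can be empty. Feasibility therefore requires asymptotically one half of the number of vertices, while the dimension formula requires two thirds. At the second threshold, one unit of degree takes the worst-case loss from at least $n/3$ to zero.

For large $n$, we also show that $\lfloor 4n/3\rfloor$ is the exact threshold for all nonnegativity constraints on $E(H)$ to define facets, and that each facet theorem of [6] can fail after a single edge is deleted.

## 2 Definitions and notation

Let $P=\{1,\dots,n\}$ be the set of pickups and $D=\{n+1,\dots,2n\}$ the set of deliveries. The vertices $i$ and $n+i$ are *partners* and form a *request*. We write $v'$ for the partner of $v$, and $S'=\{v':v\in S\}$. Let $H$ be a simple graph on $P\cup D$. Degrees and neighbourhoods $N(v)$ refer to $H$.

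As in [6], the graph $G$ is obtained from $H$ by adding a start depot $0$ joined to all of $P$, an end depot $2n+1$ joined to all of $D$, and the edge $(0,2n+1)$.

**Definition 2.1** *A path of $H$, read from its first vertex to its last, is*

- consistent *if, for every request that it contains entirely, the pickup comes first;*
- *an* opening *if every delivery on it has its partner earlier on it;*
- *a* closing *if every pickup on it has its partner later on it;*
- clean *if it contains no two partners.*

*Two sets of vertices are* unrelated *if no request meets both.*

A *feasible tour* is a consistent Hamiltonian path of $H$, preceded by $0$, followed by $2n+1$, and closed by the edge $(0,2n+1)$. The polytope $\mathcal P(H)\subseteq\mathbb R^{E(G)}$ is the convex hull of the incidence vectors of feasible tours. It satisfies

$$
x_{0,2n+1}=1,\qquad \sum_{e\ni v}x_e=2\quad\text{for all }v\in V(G). \tag{1}
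$$

For disjoint sets $S,T$, we write $x([S:T])$ for the sum of $x_e$ over the edges between them.

**Definition 2.2** *An edge joining a depot to a vertex of $H$ is* dead *if no feasible tour uses it. The number of dead edges is denoted by $\nu(H)$.*

Thus $\mathcal P(H)$ also satisfies

$$
x_e=0\quad\text{for every dead edge }e. \tag{2}
$$

Exchanging $P$ with $D$ and $0$ with $2n+1$ gives the *reverse instance*. Its feasible tours are the original ones read backwards (compare Proposition 4.1 of [6]). Every statement below therefore has a reverse form, in which openings and closings exchange roles.

## 3 Upper bounds on the dimension

**Proposition 3.1** *If $H$ has minimum degree greater than $n$ and $\mathcal P(H)\neq\emptyset$, then (1) and (2) define an affine space of dimension $|E(H)|-2-\nu(H)$.*

**Proof.** Any two vertices of $H$ have a common neighbour, so $H$ is connected and contains a triangle. Delete from $G$ the edge $(0,2n+1)$ and the dead edges. The remaining graph has $|E(H)|+2n-\nu(H)$ edges. It is connected and not bipartite, so its $2n+2$ degree equations are independent. ■

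Our examples come from the following inequality. Modulo (1), it is a successor inequality of Balas, Fischetti and Pulleyblank [1], that is, a case of the reverse form of Proposition 4.8 of [6].

**Proposition 3.2** *Let $\emptyset\ne R\subsetneq P$, and let $(Z,Y)$ be a partition of $P\cup R'$ with $Z\cap P=R$. Then*

$$
x([\{0\}:R])\le x([Z:Y])
$$

*is valid for $\mathcal P(H)$. In particular, if no edge joins $Z$ to $Y$, then all edges from $0$ to $R$ are dead.*

**Proof.** Take a consistent Hamiltonian path that starts in $R$, and let $y$ be its first vertex outside $Z$. If $y$ is a delivery, then its partner was visited earlier and so lies in $Z\cap P=R$. Hence $y\in P\cup R'$, which gives $y\in Y$. The edge entering $y$ joins $Z$ to $Y$. ■

The point is that $Z$ and $Y$ may have many common neighbours. All of them are deliveries that a vehicle confined to $Z$ is not yet allowed to visit.

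**Proposition 3.3** *For every integer $\delta$ with $n\le\delta<\lfloor4n/3\rfloor$, there is a graph $H_\delta$ of minimum degree $\delta$ with $\nu(H_\delta)\ge 3n-2\delta-2$.*

**Proof.** Put $a=\delta-n+1$, so that $1\le a\le n/3$. Choose $R\subseteq P$ with $|R|=n-2a$. Since $a\le n-2a$, we can choose $A\subseteq R'$ with $|A|=a$. Let

$$
Z=R\cup A,\qquad Y=(P\setminus R)\cup(R'\setminus A).
$$

Both sets have $n-a$ vertices. Let $H_\delta$ be the complete graph with the edges between $Z$ and $Y$ removed. Its minimum degree is $2n-1-(n-a)=\delta$. By Proposition 3.2, $\nu(H_\delta)\ge|R|=3n-2\delta-2$. ■

**Observation 3.4** *For $n\ge4$ there is a Hamiltonian graph $H$ of minimum degree $n-1$ with $\mathcal P(H)=\emptyset$.*

Indeed, split $P$ into sets $P_1,P_2$ of size at least two. Let $H$ be the union of the complete graphs on $P_1\cup P_2'$, on $P_2\cup P_1'$ and on $D$. This graph is Hamiltonian and has minimum degree $n-1$. Proposition 3.2, applied with $Z=P_1$ and with $Z=P_2$, shows that no pickup can come first.

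## 4 Feasible tours in dense graphs

To prove that the graphs $H_\delta$ are extremal, we need to construct tours with prescribed pieces.

**Assumption 4.1** *The number $\varepsilon\in(0,1)$ is fixed, and $n$ is sufficiently large in terms of $\varepsilon$. The graph $H$ has minimum degree at least $\delta=n+d$, where $d\ge\varepsilon n$ is an integer. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\varepsilon$.*

This assumption is in force throughout the section. It implies that every vertex has at least $d$ neighbours in each of $P$ and $D$, and that any two vertices have at least $2d$ common neighbours.

### 4.1 Results from the literature

**Proposition 4.2**

i. (Bohman, Frieze, Krivelevich and Martin [3, Lemma 1].) *The vertex set of a graph with $n$ vertices and minimum degree $k>0$ can be partitioned into sets of size at least $k/8$, each inducing a $k^2/(16n)$-connected subgraph.*

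ii. (Ore [12].) *A graph with $N\ge3$ vertices and minimum degree at least $(N+1)/2$ has a Hamiltonian path between any two distinct vertices.*

iii. (Hoeffding [9].) *Suppose that a proportion $\mu$ of a finite set is marked, and let $\eta>0$. A uniformly random $m$-subset has fewer than $(\mu-\eta)m$ marked elements with probability at most $\exp(-2\eta^2m)$.*

We apply (i) to $H[P]$, fix the resulting partition, and call its parts *classes*. There are at most $8/\varepsilon$ classes, and each has at least $\varepsilon n/8$ vertices. We fix such a partition of $D$ for the reverse instance as well.

**Remark 4.3** *If $|F|\le\sqrt n$, then any two distinct vertices of a class are joined within that class by a path with $O(1)$ vertices whose interior avoids $F$.*

To see this, delete from the class all vertices of $F$ other than the two ends. What remains is connected and has minimum degree at least $\varepsilon^2n/32$. No vertex is adjacent to more than three vertices of a shortest path, so such a path has at most $96/\varepsilon^2$ vertices.

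### 4.2 Traps

A trap is an approximate version of the obstruction in Proposition 3.2.

**Definition 4.4** *A union of classes $R$ with $\emptyset\ne R\ne P$ is a* trap *if there are a partition $(Z,Y)$ of $P\cup R'$ with $Z\cap P=R$ and a set $F$ of at most $\sqrt n$ vertices, such that every edge between $Z$ and $Y$ meets $F$ or joins two partners. We call $(Z,Y,F)$ a* witness *for $R$. A* reverse trap *is a trap of the reverse instance.*

Given a witness, each vertex of $Z\setminus F$ has at most $\sqrt n+1$ neighbours in $Y$. Likewise, each vertex of $Y\setminus F$ has at most $\sqrt n+1$ neighbours in $Z$.

**Proposition 4.5**

i. *If $R$ is a trap with witness $(Z,Y,F)$, then $|Z|\le n-d+O(\sqrt n)$ and*
$$
d-O(\sqrt n)\le|Z\cap D|\le|R|\le n-2d+O(\sqrt n).
$$

ii. *Of any two traps, one contains the other.*

iii. *A trap and a reverse trap cannot both exist.*

**Proof.** (i) The degree of a vertex in $R\setminus F$ gives $|Y|\le n-d+O(\sqrt n)$. The degree of a vertex in $P\setminus(R\cup F)$ gives the same bound for $|Z|$. The other bounds follow from $|Z\cap D|=n-|Y|$, from $Z\cap D\subseteq R'$, and from $|Z|+|Y|=n+|R|$.

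(ii) Suppose that $R_1,R_2$ are incomparable traps, with witnesses $(Z_i,Y_i,F_i)$. Each of $R_1\setminus R_2$ and $R_2\setminus R_1$ contains a class. We can therefore choose $u\in R_1\setminus R_2$ and $v\in R_2\setminus R_1$ outside $F_1\cup F_2$. Then $u$ has $O(\sqrt n)$ neighbours in $Y_1\cup Z_2$, and $v$ has $O(\sqrt n)$ neighbours in $Z_1\cup Y_2$.

These two sets together cover $P\cup R_1'\cup R_2'$, and both contain $P\setminus(R_1\cup R_2)$. Their sizes thus add up to at least $2n$. It follows that $\deg u+\deg v\le2n+O(\sqrt n)$, a contradiction.

(iii) Let $R$ be a trap with witness $(Z,Y,F)$. Let $T'$, where $T\subseteq P$, be a reverse trap with witness $(Z^*,Y^*,F^*)$. Thus $(Z^*,Y^*)$ partitions $D\cup T$, and $Z^*\cap D=T'$. Both partitions are defined on

$$
J=(T\cup R')\setminus(F\cup F^*).
$$

If two vertices of $J$ were separated by both partitions, they would have $O(\sqrt n)$ common neighbours in $P\cup R'$ and $O(\sqrt n)$ in $D\cup T$. This is impossible, since they have at least $2d$ in total.

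Consequently, one of the partitions does not split $J$. Otherwise, take two vertices separated by the first partition. They lie on the same side of the second, and any vertex of $J$ on its other side is separated from one of them by both partitions. By symmetry, we may assume that $(Z,Y)$ does not split $J$.

By (i), the set $Z\cap D$ meets $J$, so $J\subseteq Z$. Hence $Z$ contains all but $O(\sqrt n)$ vertices of $R\cup R'$, and $R$ contains all but $O(\sqrt n)$ vertices of $T$. This gives

$$
|R|+|T|\le2|R|+O(\sqrt n)\le |Z|+O(\sqrt n)\le n-d+O(\sqrt n).
$$

By the reverse form of (i), there is a vertex $v\in Z^*\cap P\cap J$, and it also lies in $Z$. All but $O(\sqrt n)$ of its neighbours belong to $(Z\cap P)\cup(Z^*\cap D)=R\cup T'$. Therefore $\deg v\le n-d+O(\sqrt n)$, a contradiction. ■

**Notation 4.6** *For $s\in P$, let $\rho(s)$ be the smallest trap containing $s$, or $P$ if there is none. Let $Q$ be the set of pickups in no trap, and $Q^*$ the set of deliveries in no reverse trap.*

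By Proposition 4.5(ii), each of $Q$ and $Q^*$ has at least $\varepsilon n/8$ vertices.

We next show that a union of classes that is not a trap can be left in many ways. For a union of classes $U$, a *$U$-link* is a clean path with at most four vertices that starts in $U$, ends in $P\setminus U$, and has its interior in $U'$.

**Proposition 4.7** *Let $U$ be a union of classes, $\emptyset\ne U\ne P$, that is not a trap. Then there are $\Omega(\sqrt n)$ pairwise unrelated $U$-links that all start in one class and all end in one class.*

**Proof.** Let $Z$ consist of $U$ and the vertices of $U'$ with at least $d/2$ neighbours in $U$. Let $Y=(P\cup U')\setminus Z$. Every delivery in $Y$ has at least $d/2$ neighbours in $P\setminus U$.

Take a maximal family of pairwise unrelated $U$-links, and let $F$ consist of their vertices and the partners of these vertices. Suppose that the family has at most $\sqrt n/8$ members. Then $|F|\le\sqrt n$. As $U$ is not a trap, there is an edge $(z,y)$ with $z\in Z\setminus F$, $y\in Y\setminus F$ and $y\neq z'$.

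If $z$ is a delivery, put one of its neighbours in $U$ before it. If $y$ is a delivery, put one of its neighbours in $P\setminus U$ after it. These neighbours can be chosen outside $F\cup\{z',y'\}$. We obtain a $U$-link unrelated to the whole family, contradicting maximality.

The family thus has more than $\sqrt n/8$ members. Since there are $O(1)$ pairs of classes, the result follows. ■

### 4.3 Construction of feasible tours

**Proposition 4.8** *Let $s\in P$, $u\in\rho(s)\setminus\{s\}$ and $T\subseteq\rho(s)$. Let $F$ be disjoint from $T\cup\{s,u\}$, and suppose that $|T|,|F|\le n^{1/3}$. Then there is an opening from $s$ to $u$ that contains $T$, avoids $F$, and has $O(|T|+1)$ vertices.*

**Proof.** *1. Ordering the classes.* Let $C_1$ be the class of $s$, and write $U_j=C_1\cup\dots\cup C_j$, with $U_0=\emptyset$. As long as $U_j$ is neither $P$ nor a trap, Proposition 4.7 supplies a family of $U_j$-links from some $C_i$, $i\le j$, to a new class. We call this class $C_{j+1}$, and we call $C_i$ its parent. The process stops at a set $U_k$ that is $P$ or a trap containing $s$. Hence $\rho(s)\subseteq U_k$.

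*2. Connectors.* Let $v\in C_1$ and $y\in C_j$ be distinct, and let $K$ be a set of $O(n^{1/3})$ vertices. We claim that there is a clean path from $v$ to $y$ with $O(1)$ vertices, whose interior is unrelated to $K$ and whose deliveries lie in $U_{j-1}'$. We call it a *connector*.

Follow the chain of parents from $C_j$ to $C_1$, and choose one link for each step. Each family has $\Omega(\sqrt n)$ pairwise unrelated members, so the chosen links can be made unrelated to one another and to $K\cup\{v,y\}$. Join $v$, the links and $y$ within the classes by Remark 4.3. At each use of the remark, avoid $K$, the vertices already chosen, and all their partners. This proves the claim.

*3. Collecting the required pickups.* Call a vertex *fresh* if it is unrelated to $F\cup T\cup\{s,u\}$ and to all vertices chosen before it. First build a connector from a vertex of $C_1$ to $u$, with all vertices other than $u$ fresh. Call it the *tail*. Declare the vertices of $T\setminus\{s,u\}$ and the partners of the deliveries on the tail to be *targets*.

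For $j=k,k-1,\dots,1$, treat each target $y\in C_j$ as follows. Join two connectors at $y$ to form a clean path with both ends in $C_1$, with all vertices other than $y$ fresh. Call this path an *excursion of level $j$*. Declare the partners of its deliveries to be targets. These new targets lie in $U_{j-1}$. By freshness, they lie outside $F\cup T\cup\{s,u\}$, and each will be used only on its own excursion.

Each excursion creates $O(1)$ targets, all of lower level, and $k=O(1)$. There are therefore $O(|T|+1)$ excursions. In particular, the set to be avoided always has size $O(n^{1/3})$, as Step 2 requires.

*4. Assembly.* List $s$, then the excursions in nondecreasing order of level, then the tail. Join consecutive pieces within $C_1$ through fresh vertices, using Remark 4.3. Every delivery on the resulting path has its partner on an earlier excursion, so this path is the required opening. ■

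The next proof uses the familiar device of cutting a dense graph into random blocks that inherit its minimum degree. We shift the deliveries one block behind their pickups. This leaves one set of pickups over at the start and one set of deliveries over at the end, and Proposition 4.8 takes care of both.

**Proposition 4.9** *Let $B$ be an opening that ends in $Q$, let $B^*$ be a closing that starts in $Q^*$, and let $M$ be a consistent path, possibly empty. Suppose that the three paths are disjoint and have at most $n^{1/4}$ vertices in total. Then some consistent Hamiltonian path begins with $B$, contains $M$ as a subpath, and ends with $B^*$.*

**Proof.** Put $m=\lceil n^{1/4}\rceil$. Call an $m$-set $I\subseteq P$ *typical* if every vertex $v$ satisfies

$$
\frac{|N(v)\cap I|}{m}\ge\frac{|N(v)\cap P|}{n}-\frac\varepsilon4,
\qquad
\frac{|N(v)\cap I'|}{m}\ge\frac{|N(v)\cap D|}{n}-\frac\varepsilon4 .
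$$

Apply Proposition 4.2(iii) with $\eta=\varepsilon/8$. A random $m$-subset of any set of $n-O(m)$ pickups fails to be typical with probability at most $4n\exp(-\varepsilon^2m/32)=o(1/n)$. If $I$ and $J$ are typical, then

$$
|N(v)\cap(I'\cup J)|\ge(1+\varepsilon/2)m\ge m+1\quad\text{for every vertex }v. \tag{3}
$$

*1. The two ends.* Choose disjoint typical sets $I$ and $J$, unrelated to $B\cup M\cup B^*$. The last vertex $s$ of $B$ has $\rho(s)=P$. By Proposition 4.8, with $T=I$ and any $u\in I$, we can extend $B$ to an opening $S$ that contains $I$ and avoids $M\cup B^*\cup I'\cup J\cup J'$. By its reverse form, we can extend $B^*$ backwards to a closing $S^*$ that contains $J'$ and avoids $S\cup M\cup I'\cup J$. Both $S$ and $S^*$ have $O(m)$ vertices.

*2. The blocks.* There are $n-O(m)$ requests disjoint from $S\cup M\cup S^*$. Set aside fewer than $m$ of them so that the number remaining is divisible by $m$. Partition the pickups of the remaining requests at random into $m$-sets $I_1,\dots,I_{h-1}$. With positive probability all these sets are typical, and we fix such a partition. Put $I_0=I$, $I_h=J$, and

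$$
X_j=I_{j-1}'\cup I_j,\qquad j=1,\dots,h.
$$

Call a vertex *leftover* if it lies in none of $S,M,S^*,X_1,\dots,X_h$. There are $O(m)$ leftover vertices, whereas $h=\Omega(n^{3/4})$. Let $g=\lfloor h/2\rfloor$. Add the leftover pickups to distinct blocks $X_j$ with $j\le g$, and the leftover deliveries to distinct blocks with $j>g$.

*3. The path.* We traverse the pieces in the order

$$
S,\ X_1,\dots,X_g,\ M,\ X_{g+1},\dots,X_h,\ S^*.
$$

For each block in turn, use (3) to choose an entry vertex adjacent to the last vertex of the preceding piece. Choose a different exit vertex. If the next piece is $M$ or $S^*$, take the exit vertex adjacent to its first vertex. A block has at most $2m+1$ vertices, so (3) and Proposition 4.2(ii) give a Hamiltonian path of the block from entry to exit.

It remains to check the order of each request $\{p,p'\}$, $p\in P$. If the request meets $S$ or $S^*$, its order is correct because $S$ is an opening and $S^*$ is a closing. If $p\in I_j$ with $1\le j<h$, then $p\in X_j$ and $p'\in X_{j+1}$. In all other cases, each of $p,p'$ is leftover or lies on $M$. Leftover pickups precede $M$, leftover deliveries follow it, and $M$ is consistent. Hence $p$ precedes $p'$. ■

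## 5 Dimension of the PDTSP polytope

We first bound the number of dead edges. Although traps were defined only approximately, the resulting bound is exact.

**Proposition 5.1** *Under Assumption 4.1, all dead edges meet the same depot. If $\nu(H)>0$, then $\delta<\lfloor4n/3\rfloor$ and $\nu(H)\le3n-2\delta-2$.*

**Proof.** By Proposition 4.5(iii) and symmetry, we may assume that there is no reverse trap, so that $Q^*=D$. Proposition 4.9 then has two consequences. No edge at $2n+1$ is dead. Also, $(0,s)$ is not dead if an opening with $O(1)$ vertices leads from $s$ to $Q$, and in particular if $s\in Q$.

Suppose that $\nu(H)>0$. Then $R=P\setminus Q$ is the largest trap, and every dead edge joins $0$ to $R$. Let $R_0$ be the second largest trap, or $\emptyset$ if there is none. We note that $\delta<\lfloor 4n/3\rfloor$ is equivalent to $3\delta\le4n-3$.

*Case 1: $(0,s)$ is dead for some $s\in R\setminus R_0$.* Here $\rho(s)=R$.

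No edge $(u,v)$ has $u\in R$ and $v\in Q$. If $u=s$, such an edge would itself be an opening from $s$ to $Q$. If $u\ne s$, Proposition 4.8 would give an opening with $O(1)$ vertices from $s$ to $u$ avoiding $v$, to which we could append $v$.

Now take any $u\in R\setminus\{s\}$ and $v\in Q$. They have no common neighbour $z\in R'$. Otherwise we could apply Proposition 4.8 with $T=\{z'\}$ and $F=\{z,v\}$, and then append $z$ and $v$.

The first fact gives $\deg u\le |R|-1+n$. Counting neighbours separately in $P$, $R'$ and $Q'$, the two facts together give

$$
\deg u+\deg v\le(n-2)+|R|+2|Q|=3n-2-|R|.
$$

Thus $\nu(H)\le|R|\le3n-2\delta-2$. Adding the two degree bounds, we obtain

$$
2\deg u+\deg v\le4n-3\quad\text{for all }u\in R\setminus\{s\},\ v\in Q. \tag{4}
$$

Hence $3\delta\le4n-3$.

*Case 2: every dead edge joins $0$ to $R_0$.* Then $R_0$ is a trap, and $R\setminus R_0$ contains a class. Proposition 4.5(i) gives

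$$
d-O(\sqrt n)\le|R_0|\le|R|-\frac{\varepsilon n}{8}\le n-2d-\frac{\varepsilon n}{8}+O(\sqrt n).
$$

For large $n$, it follows that $\nu(H)\le|R_0|\le n-2d-2=3n-2\delta-2$, and that

$$
3\delta\le4n-\varepsilon n/9. \tag{5}
$$

Again $3\delta\le4n-3$. ■

**Theorem 5.2** *For every $\varepsilon\in(0,1)$ there is an $n_0$ such that the following holds for all $n\ge n_0$ and all integers $\delta\ge(1+\varepsilon)n$. Let $H$ have minimum degree at least $\delta$.*

i. *The polytope $\mathcal P(H)$ is nonempty, its affine hull is defined by (1) and (2), and*
$$\dim\mathcal P(H)=|E(H)|-2-\nu(H).$$

ii. *If $\delta\ge\lfloor4n/3\rfloor$, then $\nu(H)=0$, and so $\dim\mathcal P(H)=|E(H)|-2$.*

iii. *If $\delta<\lfloor4n/3\rfloor$, then $\nu(H)\le3n-2\delta-2$, with equality for $H=H_\delta$.*

**Proof.** The statements about $\nu(H)$ in (ii) and (iii) follow from Propositions 5.1 and 3.3. The polytope is nonempty by Proposition 4.9. In view of Proposition 3.1, it remains to show that if $w^{\top}x$ is constant on $\mathcal P(H)$, then $w$ is a linear combination of the left-hand sides of (1) and (2). As before, we may assume that $Q^*=D$.

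*1. Edges of $H$.* Let $M_1,M_2$ be consistent paths on the same six vertices, with the same first vertex and the same last vertex. By Proposition 4.9, some feasible tour contains $M_1$. Replacing $M_1$ by $M_2$ gives another feasible tour. The two paths therefore have the same $w$-weight.

For a triangle $\{v,a,b\}$ of $H$, put

$$
\tau(v;a,b)=w_{va}+w_{vb}-w_{ab}.
$$

This is the insertion cost that underlies the tight triangular form of Naddef and Rinaldi [11]. We claim that it depends only on $v$.

The triangle contains at most one request, so we can name $a$ and $b$ in such a way that $(a,v,b)$ is consistent. Let $\{v,c_1,c_2\}$ be a triangle with $c_2\ne c_1'$ and with $\{c_1,c_2\}$ unrelated to $\{v,a,b\}$. In each of the two cases below, we choose $y$ unrelated to these five vertices.

- If $v\in P$, let $y$ be a common neighbour of $c_2$ and $a$, and take
$$M_1=(c_1,v,c_2,y,a,b),\qquad M_2=(c_1,c_2,y,a,v,b).$$
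- If $v\in D$, let $y$ be a common neighbour of $b$ and $c_1$, and take
$$M_1=(a,b,y,c_1,v,c_2),\qquad M_2=(a,v,b,y,c_1,c_2).$$

In each case both paths are consistent, and comparing their weights gives $\tau(v;a,b)=\tau(v;c_1,c_2)$. Every edge lies in at least $2d$ triangles. Thus, given any two triangles at $v$, we can choose one pair $c_1,c_2$ that serves for both. This proves the claim.

Write $2\lambda_v$ for the common value. For an edge $(u,v)$ of $H$, choose a triangle $\{u,v,b\}$. Then

$$
2\lambda_u+2\lambda_v=\tau(u;v,b)+\tau(v;u,b)=2w_{uv}.
$$

After subtracting $\lambda_v$ times the degree equation of each $v\in P\cup D$, we may assume that $w$ vanishes on $E(H)$.

*2. Depot edges.* Now $w_{0,s}+w_{t,2n+1}$ takes the same value for all feasible tours, where $s$ and $t$ are the first and last vertices visited in $H$. Fix $s\in Q$. By Proposition 4.9, every $t\in D$ occurs together with this $s$. Hence $w_{t,2n+1}$ is constant on $D$. It follows that $w_{0,s}$ is constant over all $s\in P$ for which $(0,s)$ is not dead.

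After subtracting multiples of the two depot degree equations, $w$ is supported on $(0,2n+1)$ and the dead edges. It is therefore a combination of the required form. ■

**Remark 5.3** *The threshold of two thirds is caused by the precedence constraints.* Under Assumption 4.1, every path on six vertices extends to a Hamiltonian cycle of $H$: delete its interior and apply Proposition 4.2(ii). Step 1 above then shows that the degree equations alone define the affine hull of the ordinary travelling salesman polytope of $H$.

## 6 Facets of the PDTSP polytope

For $e\in E(H)$, we identify the face $x_e=0$ of $\mathcal P(H)$ with $\mathcal P(H-e)$. In this section we use the preceding results with $\varepsilon=1/4$.

### 6.1 Nonnegativity constraints

**Theorem 6.1** *Let $n$ be sufficiently large. If $H$ has minimum degree at least $\lfloor4n/3\rfloor$, then $x_e\ge0$ defines a facet of $\mathcal P(H)$ for every $e\in E(H)$. This fails for some graph of minimum degree $\lfloor4n/3\rfloor-1$.*

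**Proof.** Put $\delta=\lfloor4n/3\rfloor-1$. Suppose that $\nu(H-e)>0$, and apply the proof of Proposition 5.1 to $H-e$. Case 2 is excluded by (5). In Case 1 we can choose $u$ and $v$ not incident with $e$, since $R$ and $Q$ each contain a class. Then (4) gives $3\lfloor4n/3\rfloor\le4n-3$, which is false. Hence $\nu(H-e)=0$, and Theorem 5.2 gives $\dim\mathcal P(H-e)=\dim\mathcal P(H)-1$.

For the second statement, take $H_\delta$, $R$ and $A$ from Proposition 3.3. Let $H=H_\delta+e$, where $e=(u,v)$ with $u\in R$ and $v\in P\setminus R$. The minimum degree is still $\delta$. By Theorem 5.2(iii), the dead edges for $H_\delta$ are exactly those from $0$ to $R$.

In $H$ there is a feasible tour that visits the sets

$$
R,\quad P\setminus R,\quad R'\setminus A,\quad (P\setminus R)',\quad A
$$

in this order, using $e$ to pass from the first to the second. Thus $\nu(H)<\nu(H_\delta)$. By Theorem 5.2(i), the face $x_e=0$ has codimension at least two. ■

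### 6.2 Facets in the literature

The following are an order matching constraint, a precedence constraint (rewritten using (1)), and a lifted subtour elimination constraint:

$$
x_{1,2}+x_{1,n+1}+x_{2,n+2}\le2, \tag{6}
$$
$$
x_{0,2}+x_{2,n+1}\le1, \tag{7}
$$
$$
x_{1,2}+x_{1,n+1}+x_{2,n+1}+x_{1,n+2}\le2. \tag{8}
$$

They arise from the sets $\{1,2\}$, $\{0,2,n+1\}$ and $\{1,2,n+1\}$. Up to relabelling, these sets satisfy the hypotheses of Theorems 5.4, 5.8 and 5.14 of [6], respectively. Unlike the dimension theorem, those three theorems do not extend as stated under any minimum degree condition short of completeness.

**Observation 6.2** *For large $n$, each of (6), (7) and (8) fails to define a facet of $\mathcal P(H)$ for some $H$ that is complete except for one edge.*

**Proof.** For (6), delete $(2,n+2)$. For (8), delete $(2,n+1)$. In both cases the remaining terms are edges at vertex $1$, so equality forces $x_{1,3}=x_{1,4}=0$. By Theorem 5.2(ii), these two equations define a face of codimension two.

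For (7), delete $(2,n+1)$. Equality then means $x_{0,2}=1$. Neither $(0,3)$ nor $(0,4)$ is dead, so this face is strictly contained in the proper face $x_{0,3}=0$. ■

## 7 Conclusions and future work

For large $n$, the completeness assumption in Dumitrescu's dimension theorem can be replaced by minimum degree $\lfloor4n/3\rfloor$, and by no smaller value. Below this threshold, and down to $(1+\varepsilon)n$, the polytope remains nonempty. In that range it loses dimension only through dead edges at one depot, and the worst-case loss at minimum degree $\delta$ is exactly $3n-2\delta-2$.

Our threshold for feasibility is only asymptotically sharp. Observation 3.4 rules out minimum degree $n-1$, and we leave open whether minimum degree $n$ always guarantees a feasible tour. We have also not determined how large $n$ must be in Theorem 5.2(ii).
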